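# Bandit Learning with Long-term Frequency Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stochastic bandit problem in which rewards depend on how often the arms have been played since the first round. The mean reward of each of $K$ arms is an unknown Lipschitz function of $d$ empirical frequencies, one of them its own. The learner competes with the best sequence of $T$ actions. Earlier guarantees for rewards of this kind either let the past fade, through a window or a discount factor, or assume a model that can be extrapolated from local observations.

We determine the minimax regret when neither assumption is made. If each arm responds only to its own frequency, the minimax regret is $\widetilde\Theta(T^{(K+2)/(K+3)})$, so the number of arms enters the exponent. If each arm responds to $d\ge2$ frequencies, it is $\Theta\big(T\min\{1,K/\log T\}^{1/(d-1)}\big)$, even without noise. Both results extend to every Hölder smoothness $\beta\ge1$. We also obtain the minimax regret against an opponent who runs smooth fictitious play with an unknown regularizer.

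## 1 Introduction

In many repeated decisions, the value of an action depends on the decision maker's record. A user tires of a genre that has filled her feed. Customers judge a discount by how often discounts have been offered. An opponent responds to the frequencies of our earlier moves. In each case a learner must find out how rewards depend on the record, and it can only do so by changing the record.

The usual way to make this tractable is to give the environment a short memory. In tallying bandits, an arm's reward is an unknown function of its number of pulls in the last $m$ rounds. Regret $\widetilde O(mK\sqrt T)$ against the best action sequence is then achievable (Malik et al., 2022). In bandits with delayed impact, the reward is a Lipschitz function of a discounted average of past choices, and regret $\widetilde O(KT^{2/3})$ is achievable for a fixed discount factor (Tang et al., 2021). In both models, a learner can reach any state by playing appropriately for a short time.

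This fails when the environment averages over the whole history, because the action in round $t$ moves the average by only $1/t$. Existing positive results for such environments assume a parametric model (Agrawal and Tang, 2024), or more generally that observations near one state determine the model everywhere (Agarwal and Brown, 2022). With no assumption at all, unbounded memory forces linear regret (Arora et al., 2012). To our knowledge, the case between these extremes has remained open:

> If rewards are only known to be smooth in the empirical frequencies of all past actions, is sublinear regret possible, and at what rate?

We answer this question for every number of arms and every number of relevant frequencies.

### 1.1 Our Contributions and Results

Let each mean reward be a $\beta$-Hölder function of $d$ frequencies, where $\beta\ge1$ and $\beta=1$ is the Lipschitz case. Theorems 1 and 2 give the following rates. The hidden factors do not depend on $K$.

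| An arm's reward depends on | Minimax regret |
|---|---|
| its own frequency ($d=1$) | $\widetilde\Theta\big(T^{(2\beta+K)/(3\beta+K)}\big)$ |
| $d\ge2$ frequencies | $\Theta\big(T\min\{1,K/\log T\}^{\beta/(d-1)}\big)$ |

**An exponent that depends on the number of arms.** The case $d=1$ is the full-memory counterpart of tallying and delayed-impact bandits. There are only $K$ univariate functions to learn. Yet for $\beta=1$ the problem is as hard as a Lipschitz bandit in dimension $K+1$, and two arms already force regret $\widetilde\Omega(T^{4/5})$. To observe an arm at a frequency near one, the learner must outweigh everything played before. The costs of exploring different arms therefore multiply.

**A logarithmic rate for interacting arms.** For $d\ge2$, sublinear regret is still possible for every fixed $K$, but no finite smoothness gives regret $T^{1-c}$ with $c>0$. The state travels a total distance of $O(\log T)$, and a curve of this length leaves large gaps in two or more dimensions. The matching upper bound needs an exploration route that stays cheap near the boundary of the simplex, where lowering a frequency is slow.

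**Learning against smooth fictitious play.** Fix $K\ge3$. Against a smooth fictitious player with an unknown regularizer, the minimax regret is $\Theta(T/(\log T)^{1/(K-2)})$ (Corollary 5.1). The lower bound holds even if both payoff matrices are known.

### 1.2 Related Work

Our work connects to three lines of research: bandits with action-dependent rewards, learning with running averages, and continuum-armed bandits.

**Bandits with action-dependent rewards.** Arora et al. (2012) formalized policy regret. Our benchmark, the best action sequence, gives the complete policy regret of Malik et al. (2022). Other models with windowed or geometrically fading memory include congested bandits (Awasthi et al., 2022), bandits with evolving states (Khosravi et al., 2023), and linear and generalized linear bandits with memory (Liu and Jia, 2026; Ann et al., 2026). Improving and decaying bandits (Heidari et al., 2016) have unbounded memory, but their rewards are monotone functions of raw pull counts. Feige et al. (2014) found regret of the form $T/\mathrm{polylog}\,T$ in a different problem, with adversarial rewards and stateful reference policies.

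**Learning with running averages.** Agarwal and Brown (2022) study recommendations to an agent whose preferences depend on the frequencies of all her past choices, assuming local learnability. Agrawal and Tang (2024) obtain $\widetilde O(\sqrt T)$ regret for pricing with linear demand and a running-average reference price. Our Lemma 3.1 adapts their bound on the effect of the starting reference price, and we use it as they do, to pay for an initial exploration phase.

It is also known that steering an average can take exponential time. Brown et al. (2023) give games in which learning a Stackelberg strategy against a mean-based opponent takes exponentially many rounds. Blum and Dutz (2024) use geometrically growing blocks to elicit best responses from a follow-the-leader opponent, and Proposition 1 uses such blocks too. These works do not address the estimation of nonparametric rewards.

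**Continuum-armed bandits.** When any point can be queried, Lipschitz bandits in dimension $d$ have minimax regret $\widetilde\Theta(T^{(d+1)/(d+2)})$ (Kleinberg et al., 2008). Koren et al. (2017) add a cost for movement. Our lower bounds use the hidden bumps that are standard in this literature. The new element is the limit on how many bumps a running average can examine.

## 2 Problem Formulation

There are $K\ge2$ arms and a known horizon $T$. In round $t$ the learner pulls an arm $a_t\in[K]$. Throughout, $\|\cdot\|$ is the maximum norm.

**The frequency dynamics.** Let $N_{t,a}$ be the number of pulls of arm $a$ in the first $t$ rounds. The *state* at time $t\ge1$ is $x_t=(N_{t,a}/t)_{a\in[K]}$, and $x_0=(1/K,\dots,1/K)$. Thus
$$
x_t=x_{t-1}+\frac{e_{a_t}-x_{t-1}}{t},\qquad \|x_t-x_{t-1}\|\le\frac1t. \tag{1}
$$

**Rewards.** Fix $d\in\{1,\dots,K-1\}$. Each arm $a$ has a known *influence set* $S_a\subseteq[K]$ with $a\in S_a$ and $|S_a|=d$. The coordinates $x[S_a]$ of a state lie in
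$$D=\Big\{u\in\mathbb R^d_{\ge0}:\sum_iu_i\le1\Big\}.$$
In round $t$ the learner observes a reward $Y_t\in[0,1]$. Its mean, given the past and $a_t$, is $f_{a_t}(x_{t-1}[S_{a_t}])$. The functions $f_a:D\to[0,1]$ are unknown, and we abbreviate $f_a(x[S_a])$ to $f_a(x)$. The case $d=K-1$ allows dependence on the whole state.

**Assumption 2.1.** Fix known $\beta\ge1$ and $L>0$, and let $\ell=\lceil\beta\rceil-1$. Every $f_a$ belongs to the class $\mathcal H$ of functions $D\to[0,1]$ whose partial derivatives of orders $1,\dots,\ell$ are bounded by $L$, and whose partial derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.

In particular, every $f_a$ is Lipschitz with constant $\Lambda=dL$.

**Regret.** The value of a sequence $\mathbf a\in[K]^T$ is $V_f(\mathbf a)=\sum_{t=1}^Tf_{a_t}(x_{t-1})$, computed along the states that $\mathbf a$ generates. Let $V_f^*=\max_{\mathbf a}V_f(\mathbf a)$. The regret of a learner is $V_f^*-\mathbb E[V_f(a_1,\dots,a_T)]$. We write $\mathrm{Reg}^*(T)$ for the infimum, over randomized learners, of the worst-case regret.

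Unless stated otherwise, constants depend only on $d,\beta,L$, and $T$ exceeds such a constant. All results hold for every choice of influence sets.

**Remark 1.** The optimal sequence need not keep the frequencies fixed. Take $K=2$, $d=1$, $f_1(u)=1-u$ and $f_2=0$. Holding a fixed mixture earns at most $T/4+O(\log T)$. Pulling arm 2 for $\lfloor T/e\rfloor$ rounds and arm 1 afterwards earns $T/e+O(1)$. Agrawal and Tang (2024) show a similar gap for prices.

## 3 Characterizing the Cost of Exploration

This section is deterministic. Section 3.1 shows that an initial exploration phase costs little more than its length. Sections 3.2 and 3.3 determine how long that phase must be. The proofs are in Appendix A.

### 3.1 The Limited Effect of Early Rounds

**Lemma 3.1.** Let $\mathbf b\in[K]^T$ and $1\le\tau\le T$. If $\mathbf a$ consists of $\tau$ arbitrary pulls followed by $b_1,\dots,b_{T-\tau}$, then
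$$V_f(\mathbf a)\ge V_f(\mathbf b)-\tau-\Lambda\big(1+\tau\ln(T/\tau)\big).$$

For the lower bounds we also need to hold the state near a given point.

**Lemma 3.2.** For every probability vector $y\in\mathbb R^K$ with at most $d+1$ nonzero entries, some sequence has value $T\sum_ay_af_a(y)\pm O(\log T)$.

The goal of exploration is to sample every arm near every state.

**Definition 3.1.** A sequence of pulls is an *$(h,n)$-cover* if, for every arm $a$ and every $u\in D$, at least $n$ rounds $t$ satisfy $a_t=a$ and $\|x_{t-1}[S_a]-u\|\le h$.

### 3.2 Exploring One Frequency per Arm

**Proposition 1.** Let $d=1$. For all integers $M\ge2$ and $n\ge1$, there is a $(2/M,n)$-cover of length at most $2nM^K$.

The construction raises each arm in turn to frequency $1-1/M$. Each arm after the first multiplies the elapsed time by about $M$. The first arm is sampled while its frequency falls, which saves one such factor.

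The next result shows that $K$ factors of $M$ are needed even for a much weaker goal. Let $M\ge16$ be a power of two, and let $J=\log_2M-3$.

**Definition 3.2.** For $j\in[J]$, the *cells of level $j$* of an arm are the $2^j$ intervals
$$\Big(1-\frac{i+1}M,\;1-\frac iM\Big),\qquad 2^j\le i<2^{j+1}.$$
A cell of arm $a$ is *saturated* once there have been $n$ rounds $t$ with $a_t=a$ and $x_{t-1,a}$ in the cell. An arm is *surveyed* once at least half of its cells at every level are saturated.

Frequencies in a cell of level $j$ exceed $1-2^{j+1}/M\ge3/4$.

**Proposition 2.** If $m\ge2$ arms are surveyed within $\tau$ rounds, then $\tau\ge n(M/8)^m$.

The key is a tradeoff for the first arm that is brought near frequency one. Sampling many of its levels immediately takes time, and every later arm multiplies that time. Sampling few of them forces a later return to a frequency close to one. The product of the two costs is of the same order for every choice.

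### 3.3 Exploring Several Frequencies per Arm

**Proposition 3.** Let $d\ge2$. For all integers $M\ge d+2$ and $n\ge1$, there is a $((d+2)/M,n)$-cover of length at most $nM\exp(7Kd^2M^{d-1})$.

Counts never decrease, so moving the state from $y$ to $y'$ multiplies the elapsed time by at least $\max_iy_i/y_i'$. The logarithm of this ratio is the Funk distance on the simplex. Sweeping back and forth along grid lines would cost order $\log M$ per line in this distance. We avoid that factor by traversing a forest whose edges change only the two largest coordinates.

For the converse, let $0<h\le1/(8d)$. Fix a grid of spacing $3h$ in $[1/(2d),1/d]^d\subseteq D$ with at least $(6dh)^{-d}$ points. For each arm $a$ and grid point $z$, the *box* $(a,z)$ is the set of states with $\|x[S_a]-z\|<h$.

**Proposition 4.** For any sequence of $T\ge3$ pulls, the states $x_0,\dots,x_T$ meet at most $12d\,h^{-1}\ln T$ boxes.

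There are at least $K(6dh)^{-d}$ boxes. Meeting half of them therefore takes $\exp(\Omega(Kh^{1-d}))$ rounds, which matches the exponent in Proposition 3.

## 4 Learning and Optimization under Reward Uncertainty

### 4.1 The Learning Challenges

**Challenge one: revisiting states is slow.** Optimistic and elimination algorithms return to promising states many times. Here each round trip between two distant states multiplies the elapsed time by a constant, so only $O(\log T)$ such trips fit in the horizon.

**Challenge two: the target is a trajectory.** By Remark 1, finding the best fixed state is not enough. The learner may need an arm's reward at states that the optimal sequence only passes through.

### 4.2 Solution Ideas and the Proposed Learning Algorithm

Algorithm 1 does all of its exploration at the start, estimates every function uniformly, and then plans once. By Lemma 3.1, the plan can ignore the state in which exploration ends.

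Given an integer $M$, set $h=2/M$ if $d=1$, and $h=(d+2)/M$ otherwise. Set
$$n=\big\lceil(d+2)h^{-2\beta}\ln(2T)\big\rceil.$$
Let $\mathcal G\subseteq\mathcal H$ be a finite $h^\beta$-net of $\mathcal H$ in the supremum norm. It exists by the Arzelà–Ascoli theorem.

**Algorithm 1.**

1. *Exploration.* Play the $(h,n)$-cover from Proposition 1 or 3. Let $\tau$ be its length.
2. *Estimation.* For each arm $a$ and each $u\in D\cap h\mathbb Z^d$, let $W_{a,u}$ be the first $n$ rounds that satisfy Definition 3.1 for $(a,u)$. Choose
$$\hat f_a\in\arg\min_{g\in\mathcal G}\ \max_u\ \Big|\frac1n\sum_{t\in W_{a,u}}\big(g(x_{t-1}[S_a])-Y_t\big)\Big|.$$
3. *Exploitation.* Find $\mathbf b\in[K]^T$ maximizing $V_{\hat f}$, by dynamic programming over count vectors. Play $b_1,\dots,b_{T-\tau}$.

Our concern is regret, and we do not optimize the running time.

## 5 Regret Analysis

**Theorem 1 (Upper bounds).**

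- **1a.** If $d=1$, then $\mathrm{Reg}^*(T)=O\big(T^{\frac{2\beta+K}{3\beta+K}}(\log T)^{2/3}\big)$.
- **1b.** If $d\ge2$, then $\mathrm{Reg}^*(T)=O\big(T\min\{1,K/\log T\}^{\frac\beta{d-1}}\big)$.

**Theorem 2 (Lower bounds).**

- **2a.** If $d=1$, then $\mathrm{Reg}^*(T)=\Omega\big(T^{\frac{2\beta+K}{3\beta+K}}(\log T)^{-8}\big)$, even for Bernoulli rewards.
- **2b.** If $d\ge2$, then $\mathrm{Reg}^*(T)=\Omega\big(T\min\{1,K/\log T\}^{\frac\beta{d-1}}\big)$. This holds even if the learner observes the exact means of all arms at the current state.

Adaptive exploration can therefore improve on a fixed schedule by at most a polylogarithmic factor when $d=1$, and by at most a constant factor when $d\ge2$.

We next state the consequence for repeated games. Let $A,B\in[0,1]^{K\times K'}$ be the payoff matrices of the learner and an opponent. Under *smooth fictitious play* (Fudenberg and Levine, 1995), the opponent draws its action in round $t$ from $\sigma(x_{t-1})$, where
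$$\sigma(x)=\arg\max_{\sigma}\ \{x^\top B\sigma-\Psi(\sigma)\}.$$
The maximum is over mixed actions. The regularizer $\Psi$ is continuous and $1$-strongly convex in the Euclidean norm.

**Corollary 5.1.** Fix $K\ge3$ and $K'$, and let constants depend on them. A learner who knows none of $A,B,\Psi$ can guarantee regret $O(T/(\log T)^{1/(K-2)})$. For $K'=K+1$, there is a fixed game in which every learner has worst-case regret $\Omega(T/(\log T)^{1/(K-2)})$ over $\Psi$, even if it knows $A$ and $B$ and observes $\sigma(x_{t-1})$.

The corollary and the lemmas of this section are proved in Appendix B.

### 5.1 Proof of Theorem 1

**Step 1: Bounding the estimation error.**

**Lemma 5.1.** Suppose that $K\le T$, $\tau\le T$ and $1/T\le h\le h_0$, for a suitable constant $h_0$. With probability at least $1-1/T$, we have $\max_a\sup_D|\hat f_a-f_a|=O(h^\beta)$.

**Step 2: Bounding the loss of the plan.** The states generated by a sequence do not depend on $f$. On the event of Lemma 5.1, every sequence therefore has $|V_{\hat f}-V_f|=O(Th^\beta)$. Hence $V_f(\mathbf b)\ge V_f^*-O(Th^\beta)$. By Lemma 3.1, the regret of Algorithm 1 is
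$$O\big(TM^{-\beta}+\tau\log T\big). \tag{2}$$

**Step 3: Putting it all together.** Let $M=\lfloor\bar M\rfloor$, where
$$
\bar M=\Big(\frac T{\ln^2T}\Big)^{\frac1{3\beta+K}}\ \text{ if } d=1,\qquad
\bar M=\Big(\frac{\ln T}{14Kd^2}\Big)^{\frac1{d-1}}\ \text{ if } d\ge2.
$$
Both parts follow from a regret bound of $O(T\min\{1,\bar M^{-\beta}\})$. If $\bar M$ is below a suitable constant, every learner meets this bound. Otherwise $K\le\ln T$, $1/T\le h\le h_0$, and $n=O(M^{2\beta}\log T)$.

For $d=1$, Proposition 1 gives
$$\tau\log T=O(M^{2\beta+K}\log^2T)=O(TM^{-\beta}).$$
For $d\ge2$, Proposition 3 gives $\tau\le nM\sqrt T$. Since $n$ and $M$ are polylogarithmic in $T$, again $\tau\log T=O(TM^{-\beta})$. In both cases $\tau\le T$, and (2) completes the proof. ∎

### 5.2 Proof of Theorem 2a

We construct instances in which the learner must commit to an arm by a time $\tau$ that is too early to survey all candidates. With a single hidden bump, the learner could identify the last arm by elimination. We therefore use up to two bumps, of different heights.

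**Step 1: Constructing the instances.** Fix a smooth function $g_0:[0,1]\to[\frac12-\kappa,\frac12]$ with
$$g_0=\tfrac12\ \text{ on }[0,\tfrac14]\cup[\tfrac34,1],\qquad g_0=\tfrac12-\kappa\ \text{ on }[\tfrac13,\tfrac23].$$
The constant $\kappa\in(0,\frac14]$ is small enough that $g_0$ satisfies Assumption 2.1 with $L/2$ in place of $L$.

Let $m=\min\{K,\lceil\log_2T\rceil\}$, and call arms $1,\dots,m$ the *candidates*. Let $M$ be the least power of two with $M\ge16\,T^{1/(3\beta+m)}$. For a small constant $c_0\le\kappa/12$, set
$$
q=\frac1{2m\log_2T},\quad \delta=\frac{q^2}8,\quad \varepsilon=c_0\delta M^{-\beta},\quad n=\lceil M^{2\beta}\rceil,\quad \tau=\Big\lceil\frac{12\varepsilon T}\kappa\Big\rceil.
$$
Then $J\le\log_2T$, $\varepsilon T=\Omega(T^{2/3}/\log^4T)$, and $\tau=o(T)$. Since $(M/16)^{3\beta+m}\ge T$ and $m\ge2$,
$$\tau\le2TM^{-\beta}<4TM^{-\beta}\le n(M/8)^m. \tag{3}$$

A *bump of height $v$* on a cell with midpoint $z$ is the function $u\mapsto v\,w(2M(u-z))$. Here $w:\mathbb R\to[0,1]$ is a fixed smooth function supported in $(-1,1)$, with $w(0)=1$. Each arm's reward function will be $g_0$, plus at most one bump of height $\varepsilon$ or $2\varepsilon$. For small $c_0$, these functions lie in $\mathcal H$ and take values in $[\frac14,\frac34]$. Rewards are Bernoulli.

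**Step 2: Bounding the cost of a late change.** After time $\tau$, raising an arm's frequency through the low region of $g_0$ costs more than any bump can repay.

**Lemma 5.2.** Suppose that arm $b$ has a bump of height $v\in\{\varepsilon,2\varepsilon\}$, and no other arm has a bump higher than $v-\varepsilon$. Then every sequence with $x_{\tau,b}\le\frac12$ has value at most $V_f^*-\varepsilon T/4$.

**Step 3: Hiding two bumps.** A bump is hard to detect until its cell is saturated.

**Lemma 5.3.** Let two of these instances differ only by a bump on one cell. Let $E$ be an event determined by the history up to a stopping time $\nu\le T$, and suppose that on $E$ the cell is unsaturated at time $\nu$. Then the probabilities of $E$ under the two instances differ by at most $\delta$.

Fix a learner. If some candidate is surveyed by time $\tau$, let $\hat b$ be the first such candidate and $\nu$ the time at which this happens. Otherwise let $\hat b=1$ and $\nu=\tau$. Every history has the following two properties.

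(i) At time $\nu$, some level of $\hat b$ has at least half of its cells unsaturated. If $\hat b$ is not surveyed, this holds by definition. If it has just been surveyed, then exactly half of the level just completed is saturated, because a round saturates at most one cell.

(ii) At time $\tau$, some candidate other than $\hat b$ is not surveyed. This is immediate if no candidate is surveyed. Otherwise it follows from (3) and Proposition 2.

Draw a random cell, independently of the history, by choosing uniformly a candidate, then a level, then a cell of that level.

Let $P_0$ be the law of the history when there are no bumps. By (i), for every history the random cell belongs to $\hat b$ and is unsaturated at time $\nu$ with probability at least $1/(2mJ)\ge q$. Hence some fixed cell $c$, of some candidate $b$, satisfies
$$P_0(\hat b=b\text{ and }c\text{ is unsaturated at time }\nu)\ge q.$$
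Let $P_1$ be the law with a bump of height $\varepsilon$ on $c$. Lemma 5.3 gives $P_1(\hat b=b)\ge q-\delta\ge q/2$.

Now consider a history with $\hat b=b$. By (ii), the random cell belongs to an arm other than $b$ and is unsaturated at time $\tau$ with probability at least $q$. Hence there is a fixed cell $c'$, of a candidate $b'\ne b$, for which the event $E=\{c'\text{ is unsaturated at time }\tau\}$ satisfies
$$P_1(E)\ge q^2/2=4\delta.$$
Let $P_2$ be the law with the bump of height $\varepsilon$ on $c$ and a bump of height $2\varepsilon$ on $c'$.

**Step 4: Putting it all together.** At least one of $x_{\tau,b}$ and $x_{\tau,b'}$ is at most $\frac12$. Therefore
$$P_1(x_{\tau,b}\le\tfrac12)\ge2\delta\qquad\text{or}\qquad P_1\big(E\cap\{x_{\tau,b'}\le\tfrac12\}\big)\ge2\delta.$$
In the second case, Lemma 5.3 gives $P_2(x_{\tau,b'}\le\frac12)\ge\delta$.

So in one of the two instances, Lemma 5.2 applies with probability at least $\delta$. No sequence has value above $V_f^*$, so the regret in that instance is at least
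$$\frac{\delta\varepsilon T}4=\frac{c_0}4\,\delta^2\,TM^{-\beta}.$$
Finally, $\delta^2=\Omega(\log^{-8}T)$ and $M\le32\,T^{1/(3\beta+m)}\le64\,T^{1/(3\beta+K)}$. The last inequality holds because $T^{1/(3\beta+m)}\le2$ whenever $m<K$. ∎

### 5.3 Proof of Theorem 2b

Let $h=c_1\min\{1,K/\ln T\}^{1/(d-1)}$. Choose the constant $c_1\le1/(8d)$ small enough that
$$K(6dh)^{-d}\ge24d\,h^{-1}\ln T.$$
By Proposition 4, every sequence meets at most half of the boxes.

Run the learner on the instance in which every reward equals $\frac12$. Some box $(a,z)$ is missed with probability at least $\frac12$. Now change $f_a$ to
$$f_a(u)=\tfrac12+c_2h^\beta\,w\big((u-z)/h\big),$$
and keep rewards noiseless. Here $w:\mathbb R^d\to[0,1]$ is smooth and supported in $(-1,1)^d$, with $w(0)=1$. The constant $c_2$ is small enough that $f_a\in\mathcal H$.

The two instances give identical observations until the state enters the box. So in the new instance, with probability at least $\frac12$, the learner misses the box and earns exactly $T/2$.

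Let $y$ satisfy $y[S_a]=z$, with the remaining mass on one arm outside $S_a$. Since $a\in S_a$, we have $y_a\ge1/(2d)$. Lemma 3.2 gives
$$V_f^*\ge\frac T2+\frac{c_2h^\beta T}{2d}-O(\log T).$$
The regret is therefore $\Omega(Th^\beta)$. ∎

## 6 Conclusions and Future Directions

Smoothness alone permits sublinear regret when rewards depend on the frequencies of all past actions. The rate is governed by the time a running average needs to visit the relevant states. For fixed $K$, this time is polynomial in the inverse accuracy when each arm depends on one frequency, and exponential when it depends on two or more.

**On the rates.** Our bounds for $d=1$ differ by a polylogarithmic factor, which we have not closed. For $d\ge2$, we have not determined the leading constant or its dependence on $d$.

**On the model.** The instances in Theorem 2a are not monotone. It would be useful to know whether satiation, meaning that each reward decreases in the arm's own frequency, removes $K$ from the exponent. Another question concerns states that average a user's responses, so that the learner must also learn how to steer them.

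## A Missing Proofs in Section 3

### A.1 Missing Proofs of Section 3.1

**Proof of Lemma 3.1.** Let $x$ and $x'$ be the state sequences of $\mathbf a$ and $\mathbf b$. For $0\le s<T-\tau$,
$$x_{\tau+s}=\frac{\tau x_\tau+s\,x'_s}{\tau+s},\qquad\text{so}\qquad\|x_{\tau+s}-x'_s\|\le\frac\tau{\tau+s}.$$
Round $\tau+s+1$ of $\mathbf a$ and round $s+1$ of $\mathbf b$ pull the same arm. Their means therefore differ by at most $\Lambda\tau/(\tau+s)$. These differences sum to at most $\Lambda(1+\tau\ln(T/\tau))$. The last $\tau$ rounds of $\mathbf b$ earn at most $\tau$, and the first $\tau$ rounds of $\mathbf a$ earn at least zero. ∎

**Proof of Lemma 3.2.** We use the standard largest-deficit rule: in round $t$, pull an arm maximizing $ty_a-N_{t-1,a}$. These numbers sum to one, so the maximum is positive. Hence only arms in the support of $y$ are pulled, and by induction $N_{t,a}-ty_a<1$ for all $t$ and $a$.

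The deviations $N_{t,a}-ty_a$ sum to zero, and at most $d+1$ of them are nonzero. So each has absolute value at most $d$, and $\|x_t-y\|\le d/t$ for $t\ge1$. Replacing every state by $y$ changes the value by $O(\log T)$. The result is $\sum_aN_{T,a}f_a(y)=T\sum_ay_af_a(y)\pm O(1)$. ∎

### A.2 Missing Proofs of Section 3.2

**Proof of Proposition 1.** The sequence has three stages.

1. Pull arm 1 for $nM$ rounds.
2. For $j=M-1,\dots,1$, pull arm 2 until the frequency of arm 1 is at most $j/M$, and then pull arm 1 for $n$ rounds.
3. For $a=2,\dots,K$, pull arm $a$ until its frequency is at least $1-1/M$.

Arm 1 is pulled $N\le2nM$ times in total. The block of arm 2 in stage 3 ends at time $MN$. Each later arm starts with no pulls, so its block multiplies the time by exactly $M$. The length is $NM^{K-1}\le2nM^K$.

After stage 1, each round changes each frequency by less than $1/(nM)$. Iteration $j$ of stage 2 begins with the frequency of arm 1 above $j/M$. Its $n$ pulls of arm 1 are therefore made at frequencies within $1/M$ of $j/M$. Every $u\in[0,1]$ is within $1/M$ of one of these points $j/M$, so the cover condition holds for arm 1.

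The frequency of an arm $a\ge2$ goes from $0$ to at least $1-1/M$, and it rises only when $a$ is pulled. Fix $j\in\{0,\dots,M-2\}$. The frequency enters $[j/M,(j+1)/M)$ from below at a point less than $j/M+1/(nM)$, or starts at its left end if $j=0$. To leave through the right end, it needs at least $n$ pulls of $a$ made from inside the interval. Every $u\in[0,1]$ is within $2/M$ of all points of one such interval. ∎

**Proof of Proposition 2.** We start with a growth bound. Suppose that arm $a$ has frequency above $3/4$ at time $s$, and another arm has frequency above $1-\rho$ at time $t>s$. Then $\rho t>N_{t,a}\ge N_{s,a}>s/2$, so
$$t>\frac s{2\rho}. \tag{4}$$

For each of the $m$ surveyed arms $a$, let $t_a+1$ be the first round that saturates one of its cells of level 1. Then $x_{t_a,a}>1-4/M\ge3/4$, so the times $t_a$ are positive and distinct. Relabel the arms so that $t_1<\dots<t_m$. At time $t_2$,
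$$n\le N_{t_2,1}<4t_2/M.$$
Let $j$ be the least positive integer with $2^{j-1}n\ge4t_2/M$. Then $j\ge2$, and minimality gives
$$\frac{2^{j+1}}M<\frac{32\,t_2}{nM^2}. \tag{5}$$

*Case $j>J$.* Here $2^{j+1}/M\ge1/2$, so (5) gives $t_2>n(M/8)^2$. Applying (4) with $\rho=4/M$ to $t_3,\dots,t_m$ gives $\tau\ge t_2(M/8)^{m-2}>n(M/8)^m$.

*Case $j\le J$.* Surveying arm 1 requires at least $2^{j-1}n>N_{t_2,1}$ pulls in its cells of level $j$. Hence at some time $s$ with $t_2<s<\tau$, the frequency of arm 1 exceeds $1-2^{j+1}/M$.

The times $s,t_3,\dots,t_m$ all exceed $t_2$. They correspond to distinct arms, none of which is arm 2. Apply (4) to these times in increasing order, starting from $t_2$, and then use (5):
$$\tau\ge t_2\Big(\frac M8\Big)^{m-2}\frac M{2^{j+2}}>t_2\Big(\frac M8\Big)^{m-2}\frac{nM^2}{64\,t_2}=n\Big(\frac M8\Big)^m.\qquad∎$$

### A.3 Missing Proofs of Section 3.3

**Proof of Proposition 3.** Begin with $nM$ arbitrary pulls, and then treat the arms one at a time. We show that treating one arm $a$ multiplies the elapsed time by at most $\exp(7d^2M^{d-1})$.

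Divide the arms into $d+1$ groups: one for each member of $S_a$, and one for all remaining arms. The last group is nonempty because $d\le K-1$. Let $Q$ be the set of vectors of $d+1$ positive integers with sum $M$, so $|Q|\le M^d$. We say that the sequence is *at $k\in Q$ with multiplier $s$* if the vector of group counts equals $sk$.

*The forest.* For $k\in Q$, choose an index $p$ of a largest entry, and an index $p'\ne p$ of a largest remaining entry. If $k_{p'}\ge2$, let the parent of $k$ be $k+e_p-e_{p'}$. The largest entry increases from child to parent, so this defines a forest. Its $d+1$ roots are the vectors with only one entry above $1$.

*The traversal.* We traverse each tree depth first, crossing every edge once in each direction. On every arrival at a vertex, including the initial arrival at the root, we pull arm $a$ for $n$ rounds. Moves are made as follows.

- To reach a root $k$ from time $t$, raise the group counts to $tk$. This is possible because each count is at most $t$. The time is multiplied by $M$, and the multiplier is $t\ge nM$.
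- To move from $k$, with multiplier $s$, to a neighbor $k'$, let $\rho=\max_ik_i/k_i'\ge1$ and $s'=\lceil(s+n)\rho\rceil$. After the $n$ pulls of $a$, the count of group $i$ is at most $(s+n)k_i\le s'k_i'$. So we can raise the counts to $s'k'$. Since $s\ge nM$, we have $s\le s'\le s\rho(1+2/M)$.

The final $n$ pulls in a tree at most double the time.

*The length.* Consider an edge whose child has $k_{p'}=j$. The values of $\rho$ in its two directions are $j/(j-1)$ and $(k_p+1)/k_p\le(j+1)/j$. Their logarithms sum to at most $3/j$.

At most $d(d+1)j^{d-1}$ vectors have second-largest entry $j$. Indeed, such a vector is determined by $p$, $p'$, and its other $d-1$ entries, each of which is at most $j$. The logarithm of the total growth factor is therefore at most
$$(d+1)\ln(2M)+2M^d\cdot\frac2M+\sum_{j=2}^M3d(d+1)j^{d-2}\le(3d^2+4d+5)M^{d-1}\le7d^2M^{d-1}.$$

*The cover property.* Extend $u\in D$ to a probability vector $\bar u\in\mathbb R^{d+1}$. Round $(M-d-1)\bar u$ to a nonnegative integer vector with the same sum, changing each entry by less than one. Then add one to every entry. The result is some $k\in Q$ with $\|k/M-\bar u\|\le(d+1)/M$. The $n$ pulls of $a$ at $k$ occur after time $nM$, so by (1) they move the state by at most $1/M$. ∎

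**Proof of Proposition 4.** Give $x_t$ the label $\lfloor h^{-1}\sum_{s=1}^t1/s\rfloor$. There are at most $1+(1+\ln T)/h\le3h^{-1}\ln T$ labels. By (1), states with the same label are at distance less than $h$.

Fix a label. States in different boxes of one arm are at distance more than $h$, so the states with this label meet at most one box of each arm. If they meet a box of arm $a$, then all of them have $x_a>1/(2d)-2h\ge1/(4d)$. This can hold for at most $4d$ arms. Each label therefore accounts for at most $4d$ boxes. ∎

## B Missing Proofs in Section 5

**Proof of Lemma 5.1.** The cover is deterministic, and so are the sets $W_{a,u}$ and the corresponding states. Let $\mu_{a,u}(g)$ be the average of $g(x_{t-1}[S_a])$ over $t\in W_{a,u}$.

There are at most $K(2T)^d$ pairs $(a,u)$. By the Azuma–Hoeffding inequality, every average reward over $W_{a,u}$ is within $h^\beta$ of $\mu_{a,u}(f_a)$, except with total probability
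$$2K(2T)^de^{-2nh^{2\beta}}\le1/T.$$
On this event, some member of $\mathcal G$ has objective at most $2h^\beta$. Hence $g=\hat f_a-f_a$ satisfies $|\mu_{a,u}(g)|\le3h^\beta$ for every $u$.

Each point of $D$ is within $h$ of a grid point $u$, and thus within $2h$ of all the points averaged in $\mu_{a,u}$. Writing $G=\sup_D|g|$, we obtain
$$G\le3h^\beta+2h\,\mathrm{Lip}(g). \tag{6}$$

We use the standard interpolation inequality
$$\mathrm{Lip}(g)\le C_1\big(G/\rho+\rho^{\beta-1}\big)\qquad\text{for all }\rho\in(0,1], \tag{7}$$
where $C_1$ is a constant. For $\beta=1$ it follows from $\mathrm{Lip}(g)\le2L$.

For $\beta>1$, fix $z\in D$, and let $P$ be the Taylor polynomial of $g$ at $z$ of degree $\ell$. The set $D'=(1-\rho)z+\rho D$ contains $z$, lies in $D$, and has diameter at most $\rho$. So $|P|\le G+O(\rho^\beta)$ on $D'$. Norms on the space of polynomials of degree at most $\ell$ are equivalent, and $D'$ is a translate of $\rho D$. Therefore
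$$\|\nabla g(z)\|_1=\|\nabla P(z)\|_1=O\Big(\rho^{-1}\sup_{D'}|P|\Big),$$
which proves (7).

Take $h_0=1/(4C_1)$ and $\rho=4C_1h$. Then (6) and (7) give $G\le G/2+O(h^\beta)$. ∎

**Proof of Lemma 5.2.** Let $y_b>3/4$ be the midpoint of the cell carrying the bump of arm $b$, and put the remaining mass on one other arm. That arm has frequency below $1/4$, so its mean is $1/2$. By Lemma 3.2,
$$V_f^*\ge T/2+\tfrac34vT-O(\log T).$$

Suppose first that $x_{t,b}\le2/3$ for all $t\ge\tau$. Then the bump of $b$ contributes only in the first $\tau$ rounds, and the value is at most $T/2+(v-\varepsilon)T+v\tau$. The gap to $V_f^*$ is at least
$$(\varepsilon-v/4)T-v\tau-O(\log T)\ge\varepsilon T/4,$$
because $v\le2\varepsilon$, $\tau=o(T)$ and $\log T=o(\varepsilon T)$.

Otherwise, let $t>\tau$ be the first time after $\tau$ with $x_{t,b}>2/3$. Let $s\ge\tau$ be the last time before $t$ with $x_{s,b}\le1/2$. Each pull of $b$ after time $\tau$ raises its frequency by at most $1/\tau\le1/6$. So rounds $s+1,\dots,t$ contain at least $\tau/6$ pulls of $b$, all made at frequencies in $[1/3,2/3]$. The value is at most
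$$T/2+2\varepsilon T-\kappa\tau/6\le T/2,$$
and the gap is again at least $\varepsilon T/4$. ∎

**Proof of Lemma 5.3.** Stop the history at $\nu$ or at the round that saturates the cell, whichever comes first. The stopped history determines whether $E$ occurs.

In that history, at most $n$ rewards have different conditional laws under the two instances. For each of them, the two means lie in $[1/4,3/4]$ and differ by at most $2\varepsilon$. The relative entropy of one such reward is at most $(2\varepsilon)^2/(3/16)$. By the chain rule and Pinsker's inequality, the total variation distance between the stopped histories is at most
$$\sqrt{32n\varepsilon^2/3}\le4\varepsilon\sqrt n\le4\sqrt2\,c_0\delta\le\delta.\qquad∎$$

**Proof of Corollary 5.1.** Strong convexity makes $\sigma(x)$ a $1$-Lipschitz function of $B^\top x$ in the Euclidean norm. Hence $f_a(x)=(A\sigma(x))_a$ is Lipschitz, with a constant depending only on $K$ and $K'$. Theorem 1b, with $d=K-1$ and $\beta=1$, gives the upper bound.

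For the lower bound, index the opponent's actions by $0,1,\dots,K$. The learner earns $1$ if the opponent plays action $0$, and nothing otherwise. The opponent earns $1/K$ from action $0$, and $\mathbf 1\{a=b\}$ from action $b\ge1$ against arm $a$. Thus $B^\top x=(1/K,x)$.

Let $\lambda=2K'$ and $\Psi_0(\sigma)=\frac\lambda2\|\sigma\|_2^2$. The response under $\Psi_0$ is
$$\sigma^0(x)=\frac1{K'}\mathbf 1+\frac1\lambda\Big(B^\top x-\frac1K\mathbf 1\Big).$$
Indeed, this is a probability vector with all entries at least $1/(2K')$, and $B^\top x-\nabla\Psi_0(\sigma^0(x))$ is a multiple of $\mathbf 1$. Its entry for action $0$ is $1/K'$ at every state.

Choose $h$ as in Section 5.3. Some box $(a,z)$ is missed with probability at least $1/2$ when the learner faces $\Psi_0$. Let $y$ be the state with $y[S_a]=z$, and let $\rho=h/\lambda$. Fix a smooth function $\omega$, supported in $(-1,1)^{K'}$, with $\omega(v)=v_0$ for $\|v\|\le1/2$. Define
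$$\Psi(\sigma)=\Psi_0(\sigma)-c\rho^2\,\omega\big((\sigma-\sigma^0(y))/\rho\big).$$
For a small constant $c>0$, this function is $1$-strongly convex.

At a state $x$ outside the box, $\|\sigma^0(x)-\sigma^0(y)\|\ge\rho$. The first-order condition at $\sigma^0(x)$ is then unchanged, so the response is still $\sigma^0(x)$. At $y$, the first-order condition is satisfied by the probability vector
$$\sigma^0(y)+\frac{c\rho}\lambda\Big(e_0-\frac1{K'}\mathbf 1\Big).$$
So every arm has mean $1/K'+\Omega(h)$ at $y$.

By Lemma 3.2, the optimal value against $\Psi$ is at least $T/K'+\Omega(hT)$. With probability at least $1/2$, the learner misses the box and its sequence has value $T/K'$. Its regret is $\Omega(hT)=\Omega(T/(\log T)^{1/(K-2)})$. ∎
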